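# A LEVERAGE THRESHOLD FOR DATA PROCUREMENT IN LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A buyer who wants a better classifier must value each seller's labels before seeing them. When can she trust Fisher information to do so? The GRADES mechanism (Anonymous, 2026) has a constant bi-criteria welfare guarantee for least squares whenever leverage is bounded. Its extension to generalized linear models depends on the factor $\rho$ by which a Fisher surrogate misjudges the reduction in Bayes risk. Bounding $\rho$ was left open.

We study $d$-dimensional logistic regression with the conjugate prior and squared parameter loss. Our markets have leverage at most $h$, fitted probabilities in $[1/3,2/3]$, and a Fisher matrix with condition number at most $2$. For large $d$ and $C(\log d)/d\le h\le c$, where $c,C$ are absolute constants, the Fisher surrogate at the maximum-likelihood fit has worst-case error $\log\rho=\Theta(h\sqrt d+h^2d)$. Evaluating it at the prior mean makes it almost exact while $h^2d\le c\log d$. Once $h^2d\ge C\log d$, there are markets in which no surrogate has both constant accuracy and a constant submodularity ratio. For $h=d^{-p}$ with fixed $0<p<1/2$, approximating the best purchase within $d^{1-2p-\epsilon}$ is NP-hard. The last two results use sellers with several records.

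## 1 INTRODUCTION

A hospital that buys labeled records for a diagnostic model usually has a fitted model already. It can weight each offered record by the fitted variance of its label and then value the records as in least squares. Suppose that the usual diagnostics look good: no record is influential, no fitted probability is extreme, and the features are not collinear. Is the resulting valuation close to the truth?

We study this question in the procurement framework of Anonymous (2026). Their mechanism, GRADES, allocates using a *surrogate* $\tilde v$ for the buyer's true valuation $v$. Its guarantee depends on the multiplicative error $\rho$ of the surrogate and on its submodularity ratio $\gamma$. For least squares with leverage at most $h$, they obtain $\rho=1$ and $\gamma\ge1/(1+h)$, and they prove hardness beyond $1-1/e$. For generalized linear models they propose a Fisher surrogate, without a bound on $\rho$.

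One might expect small leverage to suffice there too, since it makes every logit nearly deterministic under the Laplace approximation. Three effects defeat this expectation.

- **Drift.** Each nuisance parameter moves the mass of the prior slightly away from its mode. These shifts can accumulate in one logit.
- **Saturation.** A record whose logit has drifted far supplies almost no curvature, although the Fisher matrix at the mode counts it in full.
- **Complementarity.** Some directions are then much less certain than they appear. Sellers with tiny leverage can be worth far more together than apart.

**Our results.** We work with logistic regression, the conjugate prior and squared parameter loss. We consider markets that pass the three diagnostics above (Definition 2.1), with $d$ large and $h$ below a small constant.

First, for $h\ge C(\log d)/d$, the worst-case error of the Fisher surrogate at the maximum-likelihood fit is
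$$\log\rho=\Theta(h\sqrt d+h^2d)$$
(Theorem 2.2). The upper bound holds for every purchase, however small or large. The lower bound needs one seller with one record. Suppose that the buyer owns $n_0$ records and $h=\Theta(d/n_0)$, as in our constructions. Then the worst-case error vanishes exactly when $n_0\gg d^{3/2}$.

Second, we find where the surrogate approach as a whole fails, up to a constant factor in $h$ (Theorem 3.1). For $h\le c\sqrt{(\log d)/d}$, Fisher information at the prior mean gives $\rho,\gamma=1\pm o(1)$. For $h\ge C\sqrt{(\log d)/d}$, a market with two multi-record sellers forces $\rho^2/\gamma=\Omega(h^2d/\log(h^2d))$ for every surrogate, regardless of running time.

Third, changing the mechanism does not help when $h=d^{-p}$ for a fixed $0<p<1/2$. With multi-record sellers, value and bi-criteria welfare are NP-hard to approximate within $d^{1-2p-\epsilon}$ (Theorem 3.2). At the same leverage, the least-squares guarantee of GRADES tends to $(1-1/e,1)$.

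All our lower bounds are worst-case over the buyer's data. They do not describe random designs.

### RELATED WORK

**Design objectives and procurement.** Normal approximations are standard in nonlinear Bayesian design (Chaloner & Verdinelli, 1995). For linear models, risk reduction is weakly submodular (Bian et al., 2017; Harshaw et al., 2019), and Deng et al. (2025) convert greedy algorithms into truthful auctions. Bansal & Xu (2026) prove strong hardness for linear A-design under partition constraints. Our hardness holds under a cardinality constraint, at a leverage where the linear problem has a constant approximation. The loss matters, because information gain remains submodular under conditional independence (Horel et al., 2014).

**Laplace approximation.** Tang & Reid (2021) and Katsevich (2023) bound the error of the Laplace approximation in growing dimension. The latter identifies the leading shift from mode to mean. It also shows that $n_0\gg d^2$ is in general necessary for accuracy in total variation. Katsevich & Katsevich (2026) obtain expansions almost up to $d\asymp n_0$. They assume dimension-free bounds on normalized derivative tensors, which a leverage bound does not supply. These results do not directly bound $\rho$, because a valuation is a difference of two risks and can be much smaller than the error in either.

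**Ideas we use.** Our drift is a Bayesian form of the incidental-parameter effect (Neyman & Scott, 1948). It comes from the determinant term in a marginal posterior (Tierney & Kadane, 1986). The scale $d^{3/2}/n_0$, and the accumulation of small biases behind it, are familiar from robust regression (Huber, 1973; Portnoy, 1985). Our complementary sellers act as suppressor variables (Das & Kempe, 2008). The upper bounds use Brascamp–Lieb inequalities, logistic self-concordance (Bach, 2010), and a score projection of the kind used for Fisher information inequalities (Stam, 1959; Blachman, 1965).

## 2 DATA PROCUREMENT FOR LOGISTIC REGRESSION

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Numbered constants stay fixed.

### 2.1 THE PROCUREMENT PROBLEM

Let $\psi(t)=\log(1+e^t)$. Given $\theta\in\mathbb R^d$, labels are independent, and a record with feature row $x$ has label $1$ with probability $\psi'(x^\top\theta)$.

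The buyer owns labeled data $D_0$ whose feature matrix $X_0$ has rank $d$. We assume that its maximum-likelihood fit $\check\theta$ exists. Her conjugate prior $\mu_0$ has density proportional to the likelihood of $D_0$. Its mode is $\check\theta$, and we write $\bar\theta$ for its mean.

Seller $i\in[N]$ publishes a feature matrix $X_i$ and has a positive cost for delivering its labels. The buyer chooses a set $S$ of at most $k$ sellers and receives their labels $y_S$. We take all reports to be honest, so our lower bounds do not rely on incentive constraints.

**Value and surrogate.** The true valuation is
$$v(S)=\operatorname{tr}\operatorname{Cov}(\theta)-\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid y_S)=\operatorname{tr}\operatorname{Cov}\big(\mathbb E[\theta\mid y_S]\big).$$
For a reference point $\theta^\circ$, let $I_{\theta^\circ}(S)=\sum_x\psi''(x^\top\theta^\circ)xx^\top$. The sum runs over the rows of $X_0$ and of every $X_i$ with $i\in S$. The Fisher surrogate at $\theta^\circ$ is
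$$\tilde v_{\theta^\circ}(S)=\operatorname{tr}I_{\theta^\circ}(\emptyset)^{-1}-\operatorname{tr}I_{\theta^\circ}(S)^{-1}.$$
These are Eqs. (6) and (7) of Anonymous (2026), who take $\theta^\circ$ to be an estimate from $D_0$. We treat $\check\theta$ here and $\bar\theta$ in Section 3. A surrogate $\tilde v$ *$\rho$-approximates* $v$ if $\tilde v(S)/\rho\le v(S)\le\rho\tilde v(S)$ for every $S$.

**Definition 2.1** (Regular market). *Write $I_0=I_{\check\theta}(\emptyset)$. A market is $h$-regular if:*

1. *$x^\top I_0^{-1}x\le h$ for every row $x$ of $X_0$, and $\lambda_{\max}(X_iI_0^{-1}X_i^\top)\le h$ for every seller $i$;*
2. *$\psi'(x^\top\check\theta)\in[1/3,2/3]$ for every row of the buyer or of a seller;*
3. *$I_0$ has condition number at most $2$.*

### 2.2 THE FISHER SURROGATE

Let $\rho^*(h,d)$ be the least $\rho$ such that $\tilde v_{\check\theta}$ $\rho$-approximates $v$ in every $h$-regular market of dimension $d$.

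**Theorem 2.2** (Error of the Fisher surrogate). *There are $c,C>0$ such that, for $d\ge C$ and $C(\log d)/d\le h\le c$,*
$$c\,(h\sqrt d+h^2d)\le\log\rho^*(h,d)\le C\,(h\sqrt d+h^2d).$$
*The lower bound holds with one single-record seller and $\Theta(d/h)$ buyer records.*

The upper bound has two parts. The first limits how far a logit can drift.

**Lemma 2.3** (Drift bound). *In an $h$-regular market with $h\le1$, let $\vartheta=I_0^{1/2}(\theta-\check\theta)$. Then*
$$\log\mathbb Ee^{\lambda^\top\vartheta}\le C(\|\lambda\|^2+hd)\qquad\text{whenever }\|\lambda\|\le1/(6\sqrt h).$$
*In particular, $\|u^\top\vartheta\|_{L^4}\le C(1+h^2d)/\sqrt h$ for every unit vector $u$.*

The second converts bounds on individual logits into a multiplicative bound on every value. It uses no union bound over records.

**Lemma 2.4** (From logits to values). *Fix $d\ge2$, $\theta^\circ$, $B\ge1$ and $\tau\ge1/d$. Let $H_0=I_{\theta^\circ}(\emptyset)$ have condition number $\kappa$. Suppose that $\mathbb E\|H_0^{1/2}(\theta-\theta^\circ)\|^4\le d^8$. Suppose also that every row $x$, with $t=x^\top(\theta-\theta^\circ)$, satisfies*
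$$\psi''(x^\top\theta^\circ)\ge\frac1{4B},\qquad\mathbb Ee^{|t|}\le e^{2\tau},\qquad\Pr(|t|>\tau)\le d^{-60}.$$
*Then $\tilde v=\tilde v_{\theta^\circ}$ $\rho$-approximates $v$ with $\rho=C\kappa B^2e^{6\tau}$. If $\tau\le1$, then every $S$ also satisfies*
$$\big|\sqrt{v(S)}-\sqrt{\tilde v(S)}\big|\le C\kappa^{1/2}B^{3/2}\tau\sqrt{\tilde v(S)}.$$

### 2.3 THE DRIFT CELL

All our lower bounds use the following buyer data. Write $w=\psi''(\log2)=2/9$.

> **The drift cell.**
> **Input:** a multiple $n$ of $3$, an integer $q\ge1$, and $\tau\ge1/n$.
>
> The parameter is $(\log2+a,\ \log2+b,\ z,\ u_1,\dots,u_q)$. Set $\varepsilon=3/(8n\tau)$ and $r=(1-\varepsilon)b+\varepsilon a$. A *bundle at $t$* consists of $n$ records with logit $\log2+t$, of which $2n/3$ have label $1$.
>
> 1. **Strata.** For each $l\le q$, include bundles at $r+u_l$ and $r-u_l$.
> 2. **Controls.** Include $2q$ bundles at $b$.
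> 3. **Lock.** Include bundles at $a+z$ and $a-z$.

Every logit is linear in the parameter, because its coefficients on $a$ and $b$ sum to one. We apply an invertible linear map to the first two coordinates so that their block of $I_0$ has eigenvalues in $[2nw,4nw]$. The loss is measured after this change, but we keep the names $a$ and $b$. The *reduced cell* is obtained by setting $z=0$ and deleting that coordinate.

**Lemma 2.5** (The cell drifts). *The cell and the reduced cell both have the following properties.*

1. *The fit is $a=b=z=0$, $u=0$, and the data are $1/(nw)$-regular. The matrix $I_0$ consists of the $2\times2$ block above and diagonal entries $2nw$.*
2. *There are absolute constants $c_0,C_0$ such that, if $n\ge C_0$ and $q\ge C_0n^2\min(\tau,\tau^2)$, then $\Pr(a<\tau/2)\le8e^{-c_0q/n}$. For $\tau\ge1$, this bound is at most $8e^{-\tau}$.*

Integrating out the $u_l$ moves $r$ to about $3/(8n)$, while the controls keep $b$ near zero. Hence $a$ moves to about $\tau$. For large $\tau$ the lock saturates, and it barely constrains $z$.

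## 3 LIMITS OF THE PROCUREMENT FRAMEWORK

### 3.1 VALUE SURROGATES

Following Anonymous (2026), a surrogate is *admissible with $(\rho,\gamma)$* if it is computed from $D_0$ and the features, is monotone and nonnegative, $\rho$-approximates $v$, and satisfies
$$\sum_{i\in S}\big[\tilde v(L\cup\{i\})-\tilde v(L)\big]\ge\gamma\big[\tilde v(L\cup S)-\tilde v(L)\big]$$
for all disjoint $L,S$ with $|S|\le k$. By their Theorem 3.2, GRADES with distortion $\gamma$ then selects a set $S$ with
$$\rho\,v(S)-\operatorname{cost}(S)\ge\max_{|T|\le k}\big[\rho^{-1}(1-e^{-\gamma})v(T)-\operatorname{cost}(T)\big].$$
When costs are negligible, this bound loses a factor $\Theta(\rho^2/\gamma)$.

**Theorem 3.1** (Threshold for admissible surrogates). *There are $c,C>0$ such that the following hold for $d\ge C$ and $h\le c$.*

1. *If $h^2d\le c\log d$, then in every $h$-regular market $\tilde v_{\bar\theta}$ is admissible with $(1+d^{-1/5},\,1-d^{-1/5})$.*
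2. *If $h^2d\ge C\log d$, there is an $h$-regular market with $k=2$ and two multi-record sellers in which every admissible surrogate satisfies*
$$\frac{\rho^2}{\gamma}\ge\frac{c\,h^2d}{\log(h^2d)}.$$

Thus a constant-factor increase in leverage takes the best worst-case value of $\rho^2/\gamma$ from $1+o(1)$ to $\Omega(\log d/\log\log d)$. The mean $\bar\theta$ depends only on $D_0$. We make no claim about the time needed to compute it.

### 3.2 ARBITRARY MECHANISMS

An allocation $S$ with $|S|\le k$ is *$(\alpha,\beta)$-approximate* if $v(S)-\operatorname{cost}(S)\ge\alpha v(T)-\beta\operatorname{cost}(T)$ whenever $|T|\le k$.

**Theorem 3.2** (Hardness). *Fix $0<p<1/2$ and $0<\epsilon<1-2p$, and set $G=d^{1-2p-\epsilon}$. Consider $d^{-p}$-regular markets with rational features and multi-record sellers. It is NP-hard to find a set $S$ with $|S|\le k$ and $v(S)\ge\max_{|T|\le k}v(T)/G$. For every $\beta\in(0,1]$, it is also NP-hard to find a $(1/G,\beta)$-approximate allocation, even with equal costs.*

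Both lower bounds come from one construction. We begin with a market of strong complements and attach a drift cell to each coordinate. The cells make the market regular. Since their locks saturate, they leave its true valuation almost unchanged.

**Lemma 3.3** (Covering markets). *Let $m,d\ge2$, $h\le c$ and $h^2d\ge Cm^3\log d$. For any nonempty sets $T_1,\dots,T_N\subseteq[m]$, there are an $h$-regular market of dimension $d$ and numbers $v_-\ge1$ and*
$$v_+\ge\frac{c\,h^2d}{m^3\log(h^2d)}\,v_-$$
*such that $v(S)\ge v_+$ if $\bigcup_{i\in S}T_i=[m]$, and $v(S)\le v_-$ otherwise. The market has rational features and $\Theta(d/h)$ buyer records. For integer $1/h$, it can be constructed in time polynomial in $d$ and $N$.*

We do not determine whether the growth rates in Theorems 3.1(2) and 3.2 are optimal, or whether they hold for single-record sellers.

## A PRELIMINARIES

### A.1 LOGISTIC AND MATRIX INEQUALITIES

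We have $0<\psi''\le1/4$ and $|\psi'''|,|\psi''''|\le\psi''$. Hence, for all real $o$ and $t$,
$$e^{-|t|}\le\psi''(o+t)/\psi''(o)\le e^{|t|}.\tag{1}$$

Suppose that $J\succ0$ and $J\succeq\sum_j\omega_jx_jx_j^\top$, where $\omega_j>0$. For $u=\sum_j\alpha_jx_j$, Cauchy–Schwarz applied to $\sum_j\alpha_jx_j^\top J^{-1}u$ gives
$$u^\top J^{-1}u\le\sum_j\alpha_j^2/\omega_j.\tag{2}$$

The *potential* of a density is its negative logarithm, up to a constant. A bundle at $t$ contributes $n\varphi(t)$ to the potential, where $\varphi(t)=\psi(\log2+t)-\psi(\log2)-2t/3\ge0$. Multiplying out gives
$$\varphi(t+u)+\varphi(t-u)=2\varphi(t)+\log\big(1+4\varphi''(t)\sinh^2(u/2)\big).\tag{3}$$
For $t\ge0$ we have $(\log\varphi'')'(t)\le-1/3$, so $\varphi''(t)\le we^{-t/3}$. Also $\varphi''(t)\le e^{-t}$.

### A.2 LOG-CONCAVE MEASURES

We use the following published facts. In (F2)–(F5), $\theta$ has a log-concave density $\pi\propto e^{-U}$ on $\mathbb R^d$.

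- **(F1)** If unit vectors $u_j$ and weights $\alpha_j>0$ satisfy $\sum_j\alpha_ju_ju_j^\top=\mathbb I$, then $\int\prod_jf_j(u_j^\top\theta)^{\alpha_j}d\theta\le\prod_j(\int f_j)^{\alpha_j}$ for nonnegative integrable $f_j$. This is the geometric Brascamp–Lieb inequality (Ball, 1989).
- **(F2)** If $U$ is smooth and $\nabla^2U\succ0$, then $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ (Brascamp & Lieb, 1976). The Cramér–Rao inequality gives $\operatorname{Cov}(\theta)\succeq(\mathbb E\nabla^2U)^{-1}$.
- **(F3)** $\operatorname{Var}f\le C\operatorname{tr}\operatorname{Cov}(\theta)\,\mathbb E\|\nabla f\|^2$ (Kannan et al., 1995; Bobkov, 1999).
- **(F4)** If $U$ is $\alpha$-strongly convex, then $\operatorname{Cov}(\theta)\preceq\alpha^{-1}\mathbb I$. Moreover, the Wasserstein distance from a positive $C^1$ density $\pi'$ satisfies $W_2(\pi',\pi)^2\le\alpha^{-2}\mathbb E_{\pi'}\|\nabla\log(\pi'/\pi)\|^2$ (Bakry & Émery, 1985; Otto & Villani, 2000).
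- **(F5)** Marginals of $\pi$ are log-concave (Prékopa, 1973). A real log-concave variable is more than $t$ standard deviations from its mean with probability at most $Ce^{-ct}$ (Borell, 1974).

We also use
$$\Pr(U\ge\min U+t)\le2^de^{-t/2}.\tag{4}$$
To prove it, normalize so that $\min U=U(0)=0$. Then $U(\theta/2)\le U(\theta)/2$, so $\int e^{-U/2}\le2^d\int e^{-U}$. Now apply Markov's inequality to $e^{U/2}$.

**Lemma A.1** (Weak signals). *Let $\theta$ be log-concave. Let an observation $y$ have a smooth likelihood with bounded score $s$, and suppose that $\mathbb E[ss^\top\mid\theta]\preceq\iota\,\mathbb I$. Then every square-integrable vector $F(\theta)$ satisfies*
$$\operatorname{tr}\operatorname{Cov}(\mathbb E[F\mid y])\le\min\{1,\ C\iota\operatorname{tr}\operatorname{Cov}(\theta)\}\,\mathbb E\|F\|^2.$$

*Proof.* The bound with factor $1$ is Jensen's inequality. For the other bound, it suffices to treat scalar $F$. Put $\phi=\mathbb E[F\mid y]-\mathbb EF$ and $\Phi=\mathbb E[\phi\mid\theta]$. Then $\nabla\Phi=\mathbb E[\phi s\mid\theta]$, so $\|\nabla\Phi\|^2\le\iota\,\mathbb E[\phi^2\mid\theta]$. By (F3), $\mathbb E\Phi^2\le C\iota\operatorname{tr}\operatorname{Cov}(\theta)\,\mathbb E\phi^2$. Combine this with $(\mathbb E\phi^2)^2=(\mathbb E[\Phi F])^2\le\mathbb E\Phi^2\,\mathbb EF^2$. □

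## B PROOFS AND DETAILS FOR SECTION 2

### B.1 PROOF OF THEOREM 2.2

Write $\Lambda=h\sqrt d+h^2d$.

*Upper bound.* Let $\sigma=\min(1/6,h\sqrt d)$. Then $\sigma/h\ge1$ and $\sigma\Lambda\ge h^2d/6$. For a row $x$, put $t=x^\top(\theta-\check\theta)$. Lemma 2.3 with $\lambda=\pm(\sigma/h)I_0^{-1/2}x$ gives $\mathbb Ee^{\sigma|t|/h}\le2e^{Chd}$.

Set $\tau=C_1\Lambda$ with $C_1$ large. Since $hd\ge\log d$, we get $\mathbb Ee^{\sigma(|t|-\tau)/h}\le d^{-60}$. As $\tau\ge1/d$, it follows that
$$\Pr(|t|>\tau)\le d^{-60},\qquad\mathbb Ee^{|t|}\le e^\tau(1+d^{-60})\le e^{2\tau}.\tag{5}$$
Applying the moment bound of Lemma 2.3 to each coordinate gives
$$(\mathbb E\|\vartheta\|^4)^{1/4}\le C\sqrt{d/h}\,(1+h^2d)\le d^2.\tag{6}$$
Lemma 2.4 therefore applies with $B=9/8$ and $\kappa\le2$. Its second conclusion gives $\log\rho\le C\tau$ when $\tau$ is below a small constant. Otherwise its first conclusion gives $\log\rho\le C+6\tau=O(\tau)$.

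*Lower bound.* Take the cell with $n=3\lceil3/(2h)\rceil$ and $q=d-3$. It is $h$-regular, has $n(4q+2)=\Theta(d/h)$ records, and satisfies $n\le d$. Now define $\tau$ by $q=C_0n^2\min(\tau,\tau^2)$. Then $\tau=\Theta(\Lambda)$ and $\tau\ge c\sqrt d/n\ge1/n$. Since $hd\ge C\log d$, Lemma 2.5 gives $\Pr(a<\tau/2)\le1/d$.

We consider two possible sellers. Their rows are half the difference and half the sum of the two lock rows, so each has leverage at most $h$. Their fitted probabilities are $1/2$ and $2/3$.

*An undervalued seller.* The first seller holds one record with logit $z$. By symmetry, her label is a fair coin and $\mathbb E[z\mid y]=\pm\mathbb E[z\tanh(z/2)]$. Thus
$$v\ge\big(\mathbb E[z\tanh(z/2)]\big)^2,\qquad\tilde v=\frac1{2nw}-\frac1{2nw+1/4}\le\frac1{(4nw)^2}.$$

Let $\tau_0=\min(\tau,\log n)$ and $K=2nwe^{-\tau_0/6}$. Condition on a value $a\ge\tau/2$. By (3), the potential of $z$ is even, and its derivative on $z\ge0$ is at most $2n\varphi''(a)\sinh z\le K\sinh z$. Its density divided by $e^{-K\cosh z}$ is therefore nondecreasing in $|z|$.

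Hence the conditional mean of $z\tanh(z/2)$ is at least its mean under the density proportional to $e^{-K\cosh z}$. By Laplace's method in one dimension, the latter mean is $(1+O(1/K))/(2K)$. So
$$\sqrt{v/\tilde v}\ge(1-1/d)(1-C/K)\,e^{\tau_0/6}.$$
If $\tau_0\le1$, then $1/d+1/K=O(1/n)=O(\tau_0/\sqrt d)$. If $\tau_0>1$, then $1/d+1/K=O(n^{-5/6})$. In both cases,
$$\log\rho^*\ge\tau_0/4.\tag{7}$$

*An overvalued seller.* Suppose that $\tau\ge C_2\log d$, with $C_2$ large. The second seller holds one record $x$ with logit $\log2+a$. Her label is $0$ with probability $\pi_0\le e^{-\tau/2}+8e^{-\tau}\le1/2$. By Hölder's inequality, (6) and $I_0\succeq\mathbb I$,
$$v=\frac{\|\mathbb E[(\theta-\bar\theta)\mathbf 1_{y=0}]\|^2}{\pi_0(1-\pi_0)}\le2\sqrt{\pi_0}\,\big(\mathbb E\|\theta-\bar\theta\|^4\big)^{1/2}\le Cd^4e^{-\tau/4}.$$

Leverage does not depend on the coordinates. In the original coordinates, the diagonal Fisher entry at $a$ is $2nw(1+q\varepsilon^2)\le nd$. Hence $x^\top I_0^{-1}x\ge1/(nd)$. Using $I_0\preceq4nw\,\mathbb I$, we obtain
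$$\tilde v=\frac{w\|I_0^{-1}x\|^2}{1+wx^\top I_0^{-1}x}\ge\frac c{n^2d}\ge cd^{-3}.$$
Therefore $\log\rho^*\ge\tau/8$.

Finally, suppose that $\tau<C_2\log d$. Then $n^2\ge q/(C_0\tau)\ge cd/\log d$, so $\log n\ge(\log d)/3$. Thus $\tau_0\ge c\tau$, and (7) suffices. □

### B.2 PROOF OF LEMMA 2.3

Work in the coordinates $\vartheta$ and discard zero rows. For a buyer row $x_j$, let $o_j$ be its fitted logit. Put $w_j=\psi''(o_j)$, $u_j=x_j/\|x_j\|$ and $\alpha_j=w_j\|x_j\|^2$. Then $\|x_j\|^2\le h$, $\sum_j\alpha_ju_ju_j^\top=\mathbb I$ and $\sum_j\alpha_j=d$.

The gradient of the prior potential vanishes at the fit. So the potential is $V(\vartheta)=\sum_j\alpha_jf_j(u_j^\top\vartheta)$, where
$$f_j(t)=\big[\psi(o_j+\|x_j\|t)-\psi(o_j)-\psi'(o_j)\|x_j\|t\big]/\alpha_j.$$

*One row.* Fix $f=f_j$ and put $\delta(t)=f(t)-t^2/2$. Since $w_j\ge2/9$, we have $|f'''|\le C\sqrt h$ and $|f''''|\le Ch$. Hence $\delta(t)^2\le Cht^6$ and $\delta(t)=f'''(0)t^3/6+O(ht^4)$. For a standard normal $Z$ and $|\ell|\le1/(6\sqrt h)$, this gives
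$$|\mathbb E\delta(Z+\ell)|\le C\sqrt h(|\ell|+|\ell|^3)+Ch(1+\ell^4)\le C(h+\ell^2).\tag{8}$$

By (1), $f''(t)\ge e^{-\sqrt h|t|}$. Integrate twice and use $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$. This yields
$$f(t)\ge f_-(t):=\tfrac13\min(t^2,|t|/\sqrt h).$$
Also $t^2/2\ge f_-(t)$. Taylor's theorem for the exponential therefore gives
$$e^{-f(t)}\le e^{-t^2/2}(1-\delta(t))+\tfrac12\delta(t)^2e^{-f_-(t)}.$$
For our range of $\ell$, we have $\ell t\le f_-(t)/2+3\ell^2/2$. Since $h\le1$, we also have $\int t^6e^{-f_-(t)/2}dt\le C$. Together with (8), these bounds give
$$\int e^{\ell t-f(t)}dt\le\sqrt{2\pi}\,e^{\ell^2/2}\big(1+C(h+\ell^2)\big)+Che^{3\ell^2/2}\le\sqrt{2\pi}\,e^{C(h+\ell^2)}.$$

*All rows.* Put $\ell_j=u_j^\top\lambda$. Then $\lambda^\top\vartheta=\sum_j\alpha_j\ell_ju_j^\top\vartheta$ and $\sum_j\alpha_j\ell_j^2=\|\lambda\|^2$. By (F1),
$$\int e^{\lambda^\top\vartheta-V}\le(2\pi)^{d/2}e^{C(hd+\|\lambda\|^2)}.$$
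Jensen's inequality under the standard Gaussian, and (8) with $\ell=0$, give $\int e^{-V}\ge(2\pi)^{d/2}e^{-Chd}$. Dividing proves the first claim.

For the second, take $\lambda=\pm u/(6\sqrt h)$. Then $|u^\top\vartheta|/(6\sqrt h)$ exceeds $C(1/h+hd)+t$ with probability at most $2e^{-t}$. Integrating this tail proves the claim. □

### B.3 PROOF OF LEMMA 2.4

Fix $S$ and write $y=y_S$. Rename $H_0^{1/2}(\theta-\theta^\circ)$ as $\theta$, and transform the rows accordingly. Let $J_0$ and $J_S$ index the buyer's rows and the purchased rows.

Row $j$ has logit $o_j+t_j$, where $t_j=x_j^\top\theta$. Put $w_j=\psi''(o_j)$ and $\omega_j=\psi''(o_j+t_j)$. Then $\sum_{J_0}w_jx_jx_j^\top=\mathbb I$. The hypotheses and (1) give
$$\omega_j\le Bw_j,\qquad\mathbb E[\omega_j/w_j]\le e^{2\tau},\qquad\mathbb E[w_j/\omega_j]\le e^{2\tau}.\tag{9}$$
Define
$$H_\theta=\sum_{J_0}\omega_jx_jx_j^\top,\qquad M_\theta=\sum_{J_S}\omega_jx_jx_j^\top,\qquad M=\sum_{J_S}w_jx_jx_j^\top.$$
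Let $P=(\mathbb I+M)^{-1}$ and $Q=\mathbb I-P=MP$. Note that $Q^2+PMP=Q$.

The quantity $\mathcal N(F)=(\operatorname{tr}\operatorname{Cov}(\mathbb E[F\mid y]))^{1/2}$ is a seminorm. With $A=H_0^{-1}$,
$$v(S)=\mathcal N(A^{1/2}\theta)^2,\qquad\tilde v(S)=\operatorname{tr}(AQ).$$

Let $V$ be the prior potential, let $g=\nabla V$, and let $s=\nabla_\theta\log\Pr(y\mid\theta)$. We have $\mathbb E[s\mid\theta]=0$ and $\mathbb E[ss^\top\mid\theta]=M_\theta$. Both $g$ and $s$ are bounded, and the densities decay exponentially. Integration by parts therefore gives
$$\mathbb Eg=0,\qquad\operatorname{Cov}(g)=\mathbb EH_\theta,\qquad\mathbb E[g\mid y]=\mathbb E[s\mid y].$$

*Step 1: the prior score.* We claim that
$$e^{-2\tau}Q\preceq\operatorname{Cov}(\mathbb E[g\mid y])\preceq e^{2\tau}Q.\tag{10}$$
Fix a vector $u$. We have $\mathbb E[u^\top g\mid y]=\mathbb E[u^\top Qg+u^\top Ps\mid y]$, and $g$ and $s$ are uncorrelated. By (9), the variance is at most $e^{2\tau}u^\top(Q^2+PMP)u$. This is the upper bound.

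For the lower bound, apply (F2) to $u^\top g$ under each posterior:
$$\begin{aligned}\operatorname{Var}(\mathbb E[u^\top g\mid y])&\ge\mathbb E\big[u^\top H_\theta u-u^\top H_\theta(H_\theta+M_\theta)^{-1}H_\theta u\big]\\&=\mathbb E\min_{u'}\big[(u-u')^\top H_\theta(u-u')+u'^\top M_\theta u'\big].\end{aligned}$$
Put $\lambda=e^{-2\tau}$. Bound each row's term using
$$\omega_j\alpha_j^2\ge2\lambda w_j\alpha_j\beta_j-\lambda^2(w_j^2/\omega_j)\beta_j^2.$$
On $J_0$ take $\alpha_j=x_j^\top(u-u')$ and $\beta_j=x_j^\top Qu$. On $J_S$ take $\alpha_j=x_j^\top u'$ and $\beta_j=x_j^\top Pu$. For every $u'$, both $\sum_jw_j\alpha_j\beta_j$ and $\sum_jw_j\beta_j^2$ equal $u^\top Qu$. By (9), the expected minimum is at least $(2\lambda-\lambda^2e^{2\tau})u^\top Qu$. This proves (10).

*Step 2: arbitrary functions.* We have $\operatorname{tr}\operatorname{Cov}(\theta)\le d^4$, $M_\theta\preceq BM$ and $\min(1,\|M\|)\le2\operatorname{tr}Q$. Lemma A.1 gives
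$$\mathcal N(F)^2\le CBd^4\operatorname{tr}(Q)\,\mathbb E\|F\|^2.\tag{11}$$

*Step 3: Lipschitz functions.* We claim that every $1$-Lipschitz $F:\mathbb R^d\to\mathbb R^d$ satisfies
$$\mathcal N(F)^2\le CB^2e^{3\tau}\operatorname{tr}Q.\tag{12}$$
Let $R(\theta)=\frac12\sum_{J_0}w_j(|t_j|-\tau)_+^2$. By Cauchy–Schwarz,
$$\mathbb ER\le\sum_{J_0}w_j\|x_j\|^2\,\mathbb E\big[\|\theta\|^2\mathbf 1_{|t_j|>\tau}\big]\le d\cdot d^4\cdot d^{-30}=d^{-25}.$$
Use primes for the model with prior potential $V+R$ and the same likelihood. This potential is $C^1$, and its Hessian lies between $e^{-\tau}\mathbb I$ and $2B\mathbb I$ almost everywhere.

Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue below $1$. Put $\xi=(\mathbb I-\Pi)\theta$, and let $d_1$ be the rank of $\mathbb I-\Pi$. Then $d_1+\operatorname{tr}(\Pi M)\le2\operatorname{tr}Q$.

By (F4), the conditional laws of $\Pi\theta$ at two values $\xi_1,\xi_2$ are within $W_2$-distance $2Be^\tau\|\xi_1-\xi_2\|$. So $\mathbb E'[F\mid\xi]$ is $3Be^\tau$-Lipschitz in $\xi$. Since $\operatorname{tr}\operatorname{Cov}'(\xi)\le e^\tau d_1$,
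$$\operatorname{tr}\operatorname{Cov}'(\mathbb E'[F\mid\xi])\le9B^2e^{3\tau}d_1.$$
Next apply (F4) to the laws of $\Pi\theta$ given $(\xi,y)$ and given $\xi$. The gradient of their log density ratio is $\Pi s$, so
$$\mathbb E'\big\|\mathbb E'[F\mid\xi,y]-\mathbb E'[F\mid\xi]\big\|^2\le e^{2\tau}\mathbb E'\|\Pi s\|^2\le Be^{2\tau}\operatorname{tr}(\Pi M).$$
Revealing $\xi$ in addition to $y$ can only increase the variance of the conditional mean. Adding the two bounds gives $\mathcal N'(F)^2\le18B^2e^{3\tau}\operatorname{tr}Q$.

To return to the original prior, subtract a constant so that $\mathbb E'F=0$. Let $\chi(y)=\mathbb E[e^{-R}\mid y]\le1$. Then $\mathbb E[e^{-R}F\mid y]=\chi(y)\mathbb E'[F\mid y]$ and $\Pr'(y)\ge\chi(y)\Pr(y)$. Hence $\mathcal N(e^{-R}F)\le\mathcal N'(F)$.

Since $\mathbb Ee^{-R}\ge1/2$, we have $\|F\|\le\|\theta\|+\mathbb E'\|\theta\|\le\|\theta\|+2d^2$. Using $(1-e^{-R})^4\le R$, we get
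$$\mathbb E\|(1-e^{-R})F\|^2\le9d^4(\mathbb ER)^{1/2}\le9d^{-8}.$$
Applying (11) to this remainder proves (12).

*Step 4: the first conclusion.* The posterior mean is $\phi(\sum_{J_S}y_jx_j)$, where $\phi(T)$ is the mean of the density proportional to
$$\exp\Big(T^\top\theta-\sum_{J_S}\psi(o_j+t_j)-V(\theta)\Big).$$
This density is integrable for every $T$ in the convex hull of the attainable values. The Jacobian of $\phi$ is its covariance, which is at least $P/B$ by (F2) and (9). Conditioning on $\theta$ and on all labels except $y_j$ therefore gives
$$\mathbb E\big[(y_j-\psi'(o_j+t_j))\,x_j^\top\phi\big]\ge\mathbb E[\omega_j]\,x_j^\top Px_j/B\ge e^{-2\tau}w_j\,x_j^\top Px_j/B.$$
Sum over $J_S$ and use (10):
$$B^{-1}e^{-2\tau}\operatorname{tr}Q\le\mathbb E[\phi^\top s]=\mathbb E[\phi^\top g]\le\mathcal N(\theta)\mathcal N(g)\le e^\tau\mathcal N(\theta)\sqrt{\operatorname{tr}Q}.$$
Together with (12), this gives
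$$B^{-2}e^{-6\tau}\operatorname{tr}Q\le\mathcal N(\theta)^2\le CB^2e^{3\tau}\operatorname{tr}Q.$$
Inserting $A$ changes the ratio by a factor of at most $\kappa$.

*Step 5: the second conclusion.* Suppose that $\tau\le1$. We have
$$g(\theta)-\theta=g(0)+\sum_{J_0}x_j\int_0^{t_j}\big(\psi''(o_j+t)-w_j\big)dt.$$
Write the sum as $F_0+F_1$, where $F_0$ collects the parts of the integrals with $|t|\le\tau$. By (1), $F_0$ is Lipschitz with constant $e^\tau-1\le2\tau$.

The remainder has the form $F_1=\sum_{J_0}w_jr_jx_j$, with $|r_j|\le B(|t_j|-\tau)_+$. Hence $\|F_1\|^2\le\sum_{J_0}w_jr_j^2\le2B^2R$. Apply (12) to $F_0$ and (11) to $F_1$. Since $\tau\ge1/d$,
$$\mathcal N(g-\theta)\le CB^{3/2}\tau\sqrt{\operatorname{tr}Q}.$$
By (10), $\mathcal N(A^{1/2}g)$ is within a factor $e^\tau$ of $\sqrt{\tilde v(S)}$. The triangle inequality and $\|A\|\operatorname{tr}Q\le\kappa\tilde v(S)$ finish the proof. □

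### B.4 PROOF OF LEMMA 2.5

*Regularity.* At the stated point, every fitted probability is $2/3$, which maximizes the likelihood of each bundle. The rows have full rank, so this point is the unique fit. The paired signs cancel all cross terms of $I_0$ involving $z$ or a $u_l$, and give diagonal entries $2nw$. Each row $x$ occurs at least $n$ times. Thus $I_0\succeq nwxx^\top$, and (2) bounds its leverage by $1/(nw)$.

*Drift.* By (3), integrating out one $u_l$ leaves the potential $E_n(r)=2n\varphi(r)-\log Z_n(\varphi''(r))$, where
$$Z_n(\omega)=\int\big(1+4\omega\sinh^2(u/2)\big)^{-n}du=\int\frac{(1+t^2)^{-n}}{\sqrt{\omega+t^2/4}}\,dt.$$
Here we substituted $t=2\sqrt\omega\sinh(u/2)$. The function $E_n$ is convex by (F5).

As $n\to\infty$, the last integral concentrates at $t=0$. Differentiating under the integral shows that $(\log Z_n)'(\omega)\to-1/(2\omega)$, uniformly near $w$. Since $\varphi'''(0)=-w/3$,
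$$E_n'(\sigma/n)\longrightarrow2w\sigma-\tfrac16=2w(\sigma-\tfrac38)$$
uniformly for bounded $\sigma$. Thus the convex functions
$$G_n(\sigma,\sigma')=n\big[E_n(\sigma/n)-E_n(3/(8n))\big]+2n^2\varphi(\sigma'/n)$$
converge locally uniformly to $w[(\sigma-3/8)^2+\sigma'^2]$. They do not depend on $q$ or $\tau$.

Let $\mathcal B$ be the square with center $(3/8,0)$ and half-side $1/16$. The function $G_n$ vanishes at the center. For large $n$, it is at least an absolute constant $c_1>0$ on the boundary. By convexity, it is at least $c_1$ outside $\mathcal B$.

The marginal potential of $(a,b,z)$ is the convex function
$$U=(q/n)\,G_n(nr,nb)+n[\varphi(a+z)+\varphi(a-z)].$$
For the reduced cell, set $z=0$. At $(a,b,z)=(\tau,0,0)$,
$$U=2n\varphi(\tau)\le n\min(\tau,\tau^2)\le q/(C_0n).$$
On the other hand, $U\ge c_1q/n$ whenever $(nr,nb)\notin\mathcal B$. For $C_0\ge2/c_1$, (4) bounds the probability of that event by $8e^{-c_1q/(4n)}$. Inside $\mathcal B$,
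$$a=\frac{8\tau}3\big(nr-(1-\varepsilon)nb\big)\ge\frac{2\tau}3.$$
Take $c_0=c_1/4$. If $\tau\ge1$, then $c_0q/n\ge c_0C_0n\tau\ge\tau$. □

## C PROOFS AND DETAILS FOR SECTION 3

### C.1 PROOF OF THEOREM 3.1

*Below the threshold.* By enlarging $h$, assume that $h^2d=c\log d$. Choose $c$ small enough that, for large $d$, the number $\tau=C_1\Lambda$ in (5) is at most $(\log d)/200$.

Jensen's inequality and (5) give $|x^\top(\bar\theta-\check\theta)|\le2\tau$ for every row. By (1), moving the reference point to $\bar\theta$ changes each weight by a factor of at most $e^{2\tau}$. At $\bar\theta$ we may therefore take $B=2e^{2\tau}$, and we have $\kappa\le2e^{4\tau}$.

Use the notation of Section B.3 with reference point $\check\theta$. Every vector satisfies $u=\sum_{J_0}w_j(x_j^\top u)x_j$. So (F2), (2) and (9) give
$$\operatorname{Var}(u^\top\vartheta)\le\sum_{J_0}w_j(x_j^\top u)^2\,\mathbb E[w_j/\omega_j]\le e^{2\tau}\|u\|^2.$$
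Each $x^\top(\theta-\bar\theta)$ is thus a centered log-concave variable with standard deviation at most $\sqrt h\,e^\tau=o(1)$.

By (F5), the row hypotheses of Lemma 2.4 hold at $\bar\theta$ with $\tau'=C\sqrt h\,e^\tau\log d\in[1/d,1]$ in place of $\tau$. The required fourth moment is at most $Ce^{8\tau}d^2\le d^8$. Therefore
$$\log\rho\le C\kappa^{1/2}B^{3/2}\tau'\le Ce^{6\tau}\sqrt h\log d=o(d^{-1/5}).$$

The surrogate is monotone and nonnegative. It is a least-squares surrogate for the rows $\sqrt{\psi''(x^\top\bar\theta)}\,x$, whose block leverages are at most $he^{2\tau}$. Lemma 2.5 of Anonymous (2026) shows that such a surrogate has $\gamma\ge1/(1+h')$ when its block leverages are at most $h'$. Hence $\gamma\ge1-he^{2\tau}\ge1-d^{-1/5}$.

*Above the threshold.* Apply Lemma 3.3 with $m=2$, $T_1=\{1\}$ and $T_2=\{2\}$. Every admissible surrogate has $\tilde v(\emptyset)=0$, so
$$v_+\le\rho\,\tilde v(\{1,2\})\le\frac\rho\gamma\big(\tilde v(\{1\})+\tilde v(\{2\})\big)\le\frac{2\rho^2}\gamma v_-.\qquad\square$$

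### C.2 PROOF OF THEOREM 3.2

It is NP-hard to decide whether at most $k$ of the sets $T_1,\dots,T_N$ cover $[m]$ (Karp, 1972). We may assume that $m\ge2$ and that the sets are nonempty.

Fix a rational $p'\in[p,p+\epsilon/4]$. Let $d=m^\ell$ and $h=d^{-p'}$, where $\ell$ is a large constant integer with $\ell p'$ integral. Then $h^2d\ge Gd^{\epsilon/2}$. For large enough $\ell$, Lemma 3.3 builds in polynomial time a $d^{-p}$-regular market with $v_+>2Gv_-$. Give every seller cost $1/k$.

Suppose that a cover of size at most $k$ exists. A $G$-approximation of the value returns a set with $v(S)\ge v_+/G>v_-$. A $(1/G,\beta)$-approximate allocation has $v(S)\ge v_+/G-1>v_-$. In either case $S$ is a cover. Checking whether the returned set is a cover of size at most $k$ therefore decides the instance. □

### C.3 PROOF OF LEMMA 3.3

Let $n=3\lceil3/(2h)\rceil$ and $\tau=\lfloor d/(2C_0mn^2)\rfloor$. Then $\tau=\Theta(h^2d/m)$ and $\tau\le h^2d\le d$. By taking the constant in the hypothesis large, we may assume that $n\le d$ and that $\tau$ exceeds any fixed multiple of $m^2\log d$.

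Let $C_3$ be a large even integer, fixed below. Choose a positive integer $K=\Theta(\sqrt{\tau/(m\log\tau)})$ such that, with $\Gamma=C_3mK$,
$$\Gamma K\le\tau/(100\log\tau).\tag{13}$$

*The base market.* Its parameter is $z\in\mathbb R^m$. Put $\xi_j=z_j/\Gamma$ for $j<m$, and $\xi_m=z_m/(\Gamma K)$. For each $j$, the buyer owns four records with logit $\xi_j$, two of which have label $1$.

Under her prior $\nu$, the $\xi_j$ are independent with density proportional to $\cosh^{-4}(\xi/2)$. This density has a constant variance $\sigma_0^2>0$ and satisfies $\mathbb Ee^{|\xi|}<\infty$. Its score is bounded, and its Fisher information for location is at most $1$.

Define the *links*
$$\ell_1=\xi_1,\qquad\ell_j=\xi_j-\xi_{j-1}\quad(1<j<m),\qquad\ell_m=\xi_m/K-\xi_{m-1}.$$
For each $j\in T_i$, seller $i$ holds $\Gamma^2/4$ records with logit $\ell_j$. The map $z\mapsto(\ell_1,\dots,\ell_m)$ has norm at most $2/\Gamma$, so $\|X_i\|\le1$. Write $v^*$ for the valuation in this market.

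*Covers.* Suppose that $S$ covers $[m]$. Every posterior potential then has Hessian at least $(\Gamma^2/4)\sum_j\psi''(\ell_j)\nabla\ell_j\nabla\ell_j^\top$. Since $\xi_m=K\sum_j\ell_j$, (F2) and (2) give
$$\mathbb E\operatorname{Var}(\xi_m\mid y_S)\le\frac{4K^2}{\Gamma^2}\sum_j\mathbb E\frac1{\psi''(\ell_j)}\le\frac{CmK^2}{\Gamma^2}\le\frac{\sigma_0^2}2.$$
The second step uses $1/\psi''(t)\le4e^{|t|}$ and independence. The third holds for large $C_3$. We also require $C_3\sigma_0\ge2$. Thus
$$v^*(S)\ge\sigma_0^2\Gamma^2K^2/2.\tag{14}$$

*Non-covers.* Suppose that $S$ misses link $j^*$. Define $\zeta\in\mathbb R^{m-1}$ by $\zeta_j=\xi_j$ for $j<j^*$, and $\zeta_j=\xi_j-\xi_m/K$ for $j^*\le j<m$. Every purchased link is a function of $\zeta$.

Given $\xi_m$, the coordinates of $\zeta$ are independent, and each is shifted by $0$ or $-\xi_m/K$. So $\zeta$ has Fisher information at most $m/K^2$ about $\xi_m$. By Lemma A.1,
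$$\operatorname{Var}(\mathbb E[\xi_m\mid y_S])\le\operatorname{Var}(\mathbb E[\xi_m\mid\zeta])\le Cm/K^2.$$
Each of the other coordinates of $z$ contributes at most its prior variance $\sigma_0^2\Gamma^2$. Thus
$$v^*(S)\le Cm\Gamma^2.\tag{15}$$

*Adding the cells.* For each $j$, give the buyer a drift cell with inputs $(n,q_j,\tau)$. Its $z$-coordinate is $z_j$, and all its other coordinates are new. Choose $q_j+3\in\{\lfloor d/m\rfloor,\lceil d/m\rceil\}$ so that the total dimension is $d$. Then $q_j\ge d/(2m)\ge C_0n^2\tau$, and the buyer has $\Theta(d/h)$ records.

The base data and the cells all have their fit at $z=0$. The base data add at most $1$ to each diagonal entry of $I_0$ at $z_j$, so all eigenvalues remain in $[2nw,4nw]$. Base rows and seller blocks have norm at most $1$ and fitted probabilities $1/2$. With Lemma 2.5, this shows that the market is $h$-regular.

The change of coordinates in each cell can be taken rational: factor its $2\times2$ block as $LDL^\top$ and rescale by rational numbers. The construction therefore takes polynomial time.

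*The prior barely changes.* Let $\mu^*$ be the product of $\nu$ and the priors of the $m$ reduced cells. By (3), the actual prior is proportional to $F\mu^*$, where
$$F=\prod_j\big(1+4\varphi''(a_j)\sinh^2(z_j/2)\big)^{-n}\le1.$$
If every $a_j\ge\tau/2$ and every $|z_j|\le\tau/4$, then $1-F\le mne^{-\tau/4}$. By (13) and Markov's inequality, $\nu(|z_j|>\tau/4)\le C\tau^{-25}$. Lemma 2.5 now gives
$$\mathbb E_{\mu^*}(1-F)\le mne^{-\tau/4}+8me^{-\tau}+Cm\tau^{-25}\le\eta:=\tau^{-20}.$$
Here we used $m\le\tau$ and $n\le d\le e^{\tau/8}$. Hence $\mu_0\le2\mu^*$, and the two priors are within total variation distance $\eta$. The same holds for the joint laws of the parameter and the labels.

*The values barely change.* Under $\mu^*$ the valuation is $v^*$. Under either prior, each $u$-coordinate has posterior mean zero by sign symmetry, so it contributes nothing to the value.

Let $Y$ collect the other $3m$ coordinates, measured from the fit. Under $\mu^*$, each has $L^4$ norm at most $C\tau$. For the $z_j$, this follows from (13). For the others, apply Lemma 2.3 to the reduced cells, using $\|I_0^{-1/2}\|\le\sqrt h$ and $h^2q_j\le C\tau$. So under both priors,
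$$(\mathbb E\|Y\|^4)^{1/4}\le\Xi:=C\sqrt m\,\tau.$$

Let $e(S)$ and $e^*(S)$ be the $L^2$ distances from $Y$ to the functions of $y_S$, under $\mu_0$ and $\mu^*$ respectively. Both are at most $\Xi$. Projecting $Y$ onto the ball of radius $r=\Xi\eta^{-1/4}$ changes each distance by at most $\Xi^2/r$. After this projection, estimators may be restricted to the ball. The loss is then at most $4r^2$, so the squared distances differ by at most $4r^2\eta$. Therefore
$$|e(S)-e^*(S)|\le2\Xi^2/r+2r\sqrt\eta=4\Xi\eta^{1/4}.$$
Since $v(S)=e(\emptyset)^2-e(S)^2$, and likewise for $v^*$,
$$|v(S)-v^*(S)|\le16\,\Xi^2\eta^{1/4}\le Cm\tau^{-3}\le1.$$

By (14) and (15), we may take $v_+=\sigma_0^2\Gamma^2K^2/4$ and $v_-=Cm\Gamma^2$. Their ratio satisfies
$$\frac{v_+}{v_-}\ge\frac{cK^2}m\ge\frac{c\,h^2d}{m^3\log(h^2d)}.\qquad\square$$
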